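\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{^{\top}}
\newcommand{\opt}{_\star}
\newcommand{\Let}{\coloneqq}
\newcommand{\Trc}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Ks}{\mathcal{K}_{\mathrm{s}}}
\newcommand{\Pw}{\mathsf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
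\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vD}{v^{\mathrm{D}}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}

\title[Benign geometry under dependent disturbances]{Benign Geometry of Distributionally Robust $\mathcal{H}_2$ Synthesis under Dependent Disturbances: An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study distributionally robust $\Htwo$ state-feedback synthesis for discrete-time linear systems whose disturbances may be biased, temporally dependent, and nonstationary.
For zero-mean i.i.d.\ disturbances, stationary gains were recently shown to be globally optimal for every plant, however degenerate.
We determine exactly which ambiguity sets retain this property, among those described by convex constraints on the second moments of the disturbance and of its conditional mean.
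The answer is a finite-dimensional condition that does not involve the plant.
If it holds, every Clarke stationary gain of every plant is optimal among all causal stabilizing policies and satisfies a Pythagorean bound.
If it fails, some plant has a local minimizer of positive cost although its optimal cost is zero.
In either case, a stationary gain is optimal whenever the disturbance can reach all input directions in closed loop.
Kullback--Leibler and Wasserstein-2 balls of conditional distributions around a nondegenerate Gaussian satisfy the condition.
Frobenius and spectral sets violate it as soon as any nonzero conditional mean is allowed.
\end{abstract}

\maketitle

\section{Introduction}

Optimizing a feedback gain directly is a nonconvex problem, so it matters whether first-order conditions certify optimality.
For the linear quadratic regulator they do, provided the weights and the state covariance are positive definite~\cite{Fazel}.
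Sharifi Kolarijani, Mohajerin Esfahani, Keviczky, and Sharifi Kolarijani~\cite{SK} recently removed all such hypotheses.
They proved that, for every plant, Clarke stationarity is equivalent to global optimality in distributionally robust (DR) $\Htwo$ synthesis~\cite[Thm.~3.6]{SK}.
Their disturbances are i.i.d.\ with zero mean, and in that setting every standard $\Htwo$-optimal gain already solves the DR problem~\cite[Thm.~3.7]{SK}.
They name uncertain means, temporal correlation, and nonstationarity as open extensions.

Such disturbances have a long history in minimax control.
Relative-entropy constraints have been imposed on whole trajectories~\cite{Petersen} and on stage-wise conditional distributions~\cite{Falconi}, and they underlie anisotropy-based analysis~\cite{Diamond}.
Wasserstein models with dependent noise appear in~\cite{KimYang,Hajar,Gramlich,Nylof}.
These works construct optimal controllers or evaluate worst-case performance.
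The landscape in the gain has been studied mainly for two related criteria.
For $\Hinf$ state feedback, Clarke stationary points are globally optimal when the weights are positive definite and the disturbance enters every state direction, in discrete time~\cite{GuoHu} and in continuous time~\cite{ZhengII}.
For mixed $\Htwo/\Hinf$ design, the analogous statement is proved under regularity hypotheses in~\cite{Zhang,Pai}.
Degeneracy is known to matter for dynamic output feedback~\cite{ZhengI}.
These results leave open which models of dependence admit a theorem that, like the one in~\cite{SK}, holds for all plants.

We answer this question for ambiguity sets described by a convex set $\cA$ of pairs $(\Sigma,M)$.
Here $\Sigma$ is the second moment of the disturbance and $M$ is the second moment of its conditional mean given the past.
The costs studied in~\cite{SK} are those with $M=0$ throughout $\cA$.
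The \textbf{main contributions} are as follows.
\begin{itemize}[leftmargin=2em]
\item \textbf{Exact condition for benign geometry:}
Stationarity implies global optimality for every plant if and only if $\cA$ \emph{prices predictability} in the sense of Definition~\ref{def:price} (Theorem~\ref{thm:main}).
Optimality then holds among all causal stabilizing policies, including nonlinear ones.
Otherwise, some plant has a spurious local minimizer.

\item \textbf{Location of spurious points:}
For every $\cA$, a stationary gain is optimal if the closed-loop disturbance-reachable subspace contains the range of the input matrix (Theorem~\ref{thm:excited}).
In the $\Hinf$ case, this removes the assumptions of~\cite{GuoHu} on the weights and weakens the one on the disturbance matrix.

\item \textbf{Limits of nominal design:}
Standard $\Htwo$-optimal gains are DR-optimal for every plant only if $M=0$ on $\cA$.
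In all other cases they can be worse by an arbitrarily large factor (Proposition~\ref{prop:nominal}).

\item \textbf{Specific ambiguity sets:}
We decide the condition for the dependent versions of the Kullback--Leibler (KL), Wasserstein-2 (W2), Frobenius, and spectral sets of~\cite{SK} (Propositions~\ref{prop:div} and~\ref{prop:moment}).
\end{itemize}

Section~\ref{sec:cost} sets up the DR cost and describes its worst-case disturbances.
Section~\ref{sec:landscape} proves the characterization, and Section~\ref{sec:specific} applies it.
Section~\ref{sec:final} discusses limitations.
A filter construction is deferred to Appendix~\ref{app:filter}.

\medskip\noindent\textbf{Notations.}
We write $\N_0=\{0,1,\ldots\}$, $\langle X,Y\rangle=\Trc(X\tr Y)$, $\|\cdot\|$ for the Euclidean or Frobenius norm, $X^\dagger$ for the pseudoinverse, $X^*$ for the conjugate transpose, and $e_i$ for the canonical basis vectors.
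A matrix is Schur if its spectral radius is less than one.
Transfer functions are written in the delay variable $\zeta$.
A \emph{stable filter} is a real rational matrix function without poles in $|\zeta|\le1$.
Relations between random variables hold almost surely.

\section{DR $\Htwo$ synthesis with dependent disturbances}\label{sec:cost}

This section reduces the DR cost to a maximum over stationary Gaussian processes and derives a certificate satisfied by every maximizer.

\subsection{Ambiguity sets of processes}

A \emph{plant} is a system
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad z_t=Cx_t+Du_t,\qquad t\in\N_0,
\end{equation}
with $x_0=0$ and $w_t\in\R^p$.
The dimension $p$ is fixed, and all other dimensions and matrices are arbitrary.
For $u_t=Kx_t$, let $A_K\Let A+BK$ and $C_K\Let C+DK$, and let $\Ks$ be the open set of gains for which $A_K$ is Schur.
The closed-loop transfer function is $G_K(\zeta)\Let\zeta C_K(I-\zeta A_K)^{-1}E$.

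Let $\cP$ be the set of laws $\Pw$ of processes $(w_t)_{t\in\N_0}$ with $\sup_t\EE\|w_t\|^2<\infty$.
A \emph{causal policy} $\pi$ is a sequence of Borel maps $u_t=\pi_t(w_0,\ldots,w_{t-1})$.
This covers nonlinear, time-varying, and dynamic state feedback.
We set
\[
v(\pi,\Pw)\Let\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE_{\Pw}\|z_t\|^2
\]
if $\sup_t\EE_{\Pw}[\|x_t\|^2+\|u_t\|^2]<\infty$, and $v(\pi,\Pw)\Let\infty$ otherwise.
For an ambiguity set $\cD\subseteq\cP$, let $\vD(\pi)\Let\sup_{\Pw\in\cD}v(\pi,\Pw)$.
The DR $\Htwo$ problem is
\begin{equation}\label{eq:problem}
\inf_{K\in\Ks}\vD(K).
\end{equation}

To describe $\cD$, we associate with each $\Pw\in\cP$ the quantities
\[
\mu_t\Let\EE[w_t\mid w_0,\ldots,w_{t-1}],\qquad
\Sigma_t\Let\EE[w_tw_t\tr],\qquad M_t\Let\EE[\mu_t\mu_t\tr].
\]
We also use zero-mean stationary Gaussian processes $(w_t)_{t\in\Z}$, identified with their autocovariances $R=(R_k)_{k\in\Z}$, where $R_k=\EE[w_{t+k}w_t\tr]$.
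For such a process, $\Pw_R\in\cP$ is the law of its restriction to $\N_0$, $\EE_t$ is the conditional expectation given $(w_s)_{s<t}$, and
\[
\hat w_t\Let\EE_tw_t,\qquad M(R)\Let\EE[\hat w_t\hat w_t\tr].
\]

A \emph{moment set} is a nonempty compact convex set $\cA$ of pairs $(\Sigma,M)$ with $0\preceq M\preceq\Sigma$, such that $(\Sigma,M)\in\cA$ and $0\preceq M'\preceq M$ imply $(\Sigma,M')\in\cA$.
It defines the set of autocovariances
\[
\cC\Let\{R:\ (R_0,M(R))\in\cA\}.
\]
The following assumption is in force throughout Sections~\ref{sec:cost} and~\ref{sec:landscape}.

\begin{As}[Ambiguity]\label{as:amb}
There is a moment set $\cA$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item for every $\Pw\in\cD$, all limit points of $\frac1T\sum_{t<T}(\Sigma_t,M_t)$ as $T\to\infty$ lie in $\cA$;
\item $\Pw_R\in\cD$ for every $R\in\cC$.
\end{enumerate}
\end{As}

Every moment set occurs.
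Indeed, $M_t\preceq M(R)$ under $\Pw_R$, so we may take
\begin{equation}\label{eq:canonical}
\cD=\{\Pw\in\cP:\ (\Sigma_t,M_t)\in\cA\ \text{ for all }t\in\N_0\}.
\end{equation}

\subsection{Regularity of the DR cost}

Given $K\in\Ks$ and an autocovariance $R$, we use $x_t$ and $z_t$ for the stationary closed-loop signals, and we define a costate $\lambda_t$ and a residual $r_t$:
\begin{equation}\label{eq:signals}
\begin{aligned}
x_t&\Let\sum_{j\ge1}A_K^{j-1}Ew_{t-j}, & z_t&\Let C_Kx_t,\\
\lambda_t&\Let\sum_{k\ge0}(A_K\tr)^kC_K\tr z_{t+k},\qquad & r_t&\Let B\tr\lambda_{t+1}+D\tr z_t.
\end{aligned}
\end{equation}
The series converge in mean square.
The effect of the initial state decays exponentially, so $v(K,\Pw_R)=\EE\|z_t\|^2$, which we abbreviate to $v(K,R)$.
The first lemma is a stochastic version of the costate argument in~\cite[Thm.~2.3]{SK}.

\begin{Lem}[Performance difference]\label{lem:diff}
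We have $\nabla_Kv(K,R)=2\EE[r_tx_t\tr]$.
If $\EE_tr_t=0$, then every causal policy $\pi$ with output $z^\pi$ and $v(\pi,\Pw_R)<\infty$ satisfies
\begin{equation}\label{eq:pyth}
v(\pi,\Pw_R)=v(K,R)+\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\|z_t^\pi-z_t\|^2 .
\end{equation}
\end{Lem}

\begin{proof}
Let $(x',u',z')$ be any trajectory of the plant driven by the same $w$.
Put $\delta x_t=x_t'-x_t$ and $\eta_t=u_t'-Kx_t'$.
Then $\delta x_{t+1}=A_K\delta x_t+B\eta_t$ and $z_t'-z_t=C_K\delta x_t+D\eta_t$.
Since $C_K\tr z_t=\lambda_t-A_K\tr\lambda_{t+1}$, we get
\begin{equation}\label{eq:telescope}
z_t\tr(z_t'-z_t)=\lambda_t\tr\delta x_t-\lambda_{t+1}\tr\delta x_{t+1}+r_t\tr\eta_t .
\end{equation}
For the stationary trajectory of a gain $K'\in\Ks$, taking expectations gives
\[
v(K',R)-v(K,R)=2\EE[r_t\tr(K'-K)x_t']+\EE\|z_t'-z_t\|^2 .
\]
Both $x_t'-x_t$ and $z_t'-z_t$ are $O(\|K'-K\|)$ in $L^2$, which yields the gradient.

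For the trajectory of $\pi$, the variable $\eta_t$ is a function of $(w_s)_{s<t}$.
Thus $\EE_tr_t=0$ implies $\EE[r_t\tr\eta_t]=0$.
The other terms of~\eqref{eq:telescope} telescope, and $\EE[\lambda_t\tr\delta x_t]$ is bounded.
The time average of $\EE[z_t\tr(z_t^\pi-z_t)]$ therefore tends to zero, which proves~\eqref{eq:pyth}.
\end{proof}

Stationarity says that $r_t$ is orthogonal to the current state, whereas~\eqref{eq:pyth} needs orthogonality to the entire past.
The two conditions agree for white noise, but not in general.

We next use a covariance program of the kind familiar from $\Hinf$ analysis~\cite{Gattami}.
For $K\in\Ks$, call $(Z,\Sigma)$ \emph{feasible} if
\begin{gather}
Z=\begin{bmatrix}Y&W\tr\\W&M\end{bmatrix}\succeq0,\qquad(\Sigma,M)\in\cA,\nonumber\\
Y=A_KYA_K\tr+EWA_K\tr+A_KW\tr E\tr+E\Sigma E\tr.\label{eq:lyap}
\end{gather}
Each $R\in\cC$ gives a feasible pair, in which $\Sigma=R_0$ and $Z$ is the covariance of $(x_t,\hat w_t)$.
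The converse uses the Gauss--Markov realization known from maximum-entropy covariance matching~\cite{Georgiou}.

\begin{Lem}[Markov realization]\label{lem:markov}
For every feasible $(Z,\Sigma)$ there is $R\in\cC$ with $R_0=\Sigma$, $\EE[x_tx_t\tr]=Y$, $\EE[w_tx_t\tr]=W$, and $\hat w_t=Lx_t$, where $L\Let WY^\dagger$.
\end{Lem}

\begin{proof}
Since $Z\succeq0$, we have $W=LY$ and $LYL\tr\preceq M\preceq\Sigma$.
With $\Xi=\Sigma-LYL\tr$, equation~\eqref{eq:lyap} reads $Y=(A_K+EL)Y(A_K+EL)\tr+E\Xi E\tr$.
Hence $\mathcal N(0,Y)$ is invariant for the chain $x_{t+1}=(A_K+EL)x_t+E\nu_t$, where the $\nu_t\sim\mathcal N(0,\Xi)$ are i.i.d.
Take a two-sided stationary version and put $w_t=Lx_t+\nu_t$.
Then $x_{t+1}=A_Kx_t+Ew_t$ with $A_K$ Schur, so $x_t$ is the series in~\eqref{eq:signals}.
As $\nu_t$ is independent of $(w_s)_{s<t}$, we get $\hat w_t=Lx_t$, $R_0=\Sigma$, and $M(R)=LYL\tr\preceq M$.
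\end{proof}

\begin{Prop}[Regularity of $\vD$]\label{prop:regular}
For every $K\in\Ks$,
\begin{equation}\label{eq:sdp}
\vD(K)=\max_{R\in\cC}v(K,R)=\max_{(Z,\Sigma)\ \mathrm{feasible}}\langle C_K\tr C_K,Y\rangle .
\end{equation}
The function $\vD$ is locally Lipschitz on $\Ks$.
If $\cC_K$ denotes the set of maximizers in $\cC$, its Clarke subdifferential is
\begin{equation}\label{eq:clarke}
\partial_{\mathrm C}\vD(K)=\{\nabla_Kv(K,R):\ R\in\cC_K\}.
\end{equation}
\end{Prop}

\begin{proof}
We first show that $\cC$ is convex and compact for pointwise convergence.
For $a\in\R^p$, the number $a\tr M(R)a$ is the supremum of $a\tr R_0a-\EE(a\tr w_0-\psi)^2$ over finite linear combinations $\psi$ of the entries of $(w_s)_{s<0}$.
It is therefore convex and lower semicontinuous in $R$.
Since $\cA$ is convex and downward closed in $M$, the set $\cC$ is convex.
If $R^j\to R$ with $R^j\in\cC$, then $M(R^j)\to M'$ along a subsequence, with $(R_0,M')\in\cA$ and $M(R)\preceq M'$.
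So $\cC$ is closed, and it is compact because $\|R_k\|\le\Trc R_0$.

The two maxima in~\eqref{eq:sdp} agree by Lemma~\ref{lem:markov}, and they are at most $\vD(K)$ by Assumption~\ref{as:amb}(b).
Conversely, let $\Pw\in\cD$ and consider the trajectory of~\eqref{eq:plant} under $K$.
Its second moments are bounded, and $\EE[w_tx_t\tr]=\EE[\mu_tx_t\tr]$.
Average $\Sigma_t$ and the second moments of $(x_t,\mu_t)$ over $t<T$, and take a limit along a subsequence that attains $v(K,\Pw)$.
The limit satisfies~\eqref{eq:lyap}, so it is feasible by Assumption~\ref{as:amb}(a).
Its value is $v(K,\Pw)$, which proves~\eqref{eq:sdp}.

Finally, $v(K,R)$ and $\nabla_Kv(K,R)$ are linear in $R$.
They are continuous on $\Ks\times\cC$, since their series in the $R_k$ converge locally uniformly.
A maximum of such a compactly indexed family is locally Lipschitz, and its Clarke subdifferential is the convex hull of the active gradients~\cite[Thm.~10.31]{RW}.
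The set in~\eqref{eq:clarke} is already convex, being a linear image of $\cC_K$.
\end{proof}

If $\cA=\cS\times\{0\}$, then $\cC$ consists of the white noises with covariance in $\cS$.
In this case~\eqref{eq:sdp} is exactly the DR cost of~\cite{SK}, with $\cS$ the closed convex hull of the admissible covariances.

\subsection{Worst-case disturbances}

Let $\cU$ be the sum of the subspaces $\range M$ over $(\Sigma,M)\in\cA$.
Let $\cX_K$ be the smallest $A_K$-invariant subspace containing $\range(E\Sigma)$ for all $(\Sigma,M)\in\cA$.
Then $(x_t,\hat w_t)\in\cX_K\times\cU$ under every $R\in\cC$.
On these subspaces, the dual of~\eqref{eq:sdp} is attained for every plant.

\begin{Lem}[Dual certificate]\label{lem:dual}
For each $K\in\Ks$ there are $P\succeq0$ and $\Gamma\succeq0$ with the following properties, where $N\Let E\tr PE$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\range P\subseteq\cX_K$ and $\ker N\subseteq\ker\Gamma$.
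\item The quadratic form
\[
\phi(x,\mu)\Let x\tr Px-(A_Kx)\tr P(A_Kx+2E\mu)-\|C_Kx\|^2+\mu\tr\Gamma\mu
\]
is nonnegative on $\cX_K\times\cU$.
\item For every $R\in\cC_K$, we have $\phi(x_t,\hat w_t)=0$, and $(R_0,M(R))$ maximizes $\langle N,\Sigma\rangle+\langle\Gamma,M\rangle$ over $\cA$.
\end{enumerate}
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:markov}, every feasible $Z$ lies in the cone $\mathcal Z$ of positive semidefinite matrices with range in $\cX_K\times\cU$.
We regard~\eqref{eq:sdp} as a linear maximization over $\mathcal Z\times\cA$ with two equality constraints: equation~\eqref{eq:lyap}, and equality of $M$ with the lower right block of $Z$.

Take $(\bar\Sigma,\bar M)$ in the relative interior of $\cA$.
Every element of $\cA$ appears with positive weight in some convex combination equal to this point.
Hence $\range\bar M=\cU$, and $\bar Y=\sum_{j\ge0}A_K^jE\bar\Sigma E\tr(A_K\tr)^j$ has range $\cX_K$.
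The point $(\operatorname{diag}(\bar Y,\bar M),\bar\Sigma,\bar M)$ satisfies both constraints and lies in the relative interior of $\mathcal Z\times\cA$.
A convex program with finite value, affine constraints, and such a point has Lagrange multipliers~\cite[Thm.~28.2]{Rock}.
Thus there are symmetric $P$ and $\Gamma$ for which the Lagrangian
\begin{equation}\label{eq:lagr}
\langle N,\Sigma\rangle+\langle\Gamma,M\rangle-\langle\phi,Z\rangle
\end{equation}
has supremum $\vD(K)$ over $\mathcal Z\times\cA$.
Here $\phi$ is identified with its symmetric matrix.
Compressing $P$ to $\cX_K$ does not change~\eqref{eq:lagr}, so we may assume $\range P\subseteq\cX_K$.
Since $\mathcal Z$ is a cone, we obtain (b) and
\begin{equation}\label{eq:support}
\max_{(\Sigma,M)\in\cA}\ \langle N,\Sigma\rangle+\langle\Gamma,M\rangle\le\vD(K).
\end{equation}
The inequality $\phi(x,0)\ge0$ gives $x\tr Px\ge(A_K^jx)\tr P(A_K^jx)\to0$ on $\cX_K$, so $P\succeq0$.
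The inequality $\phi(0,\mu)\ge0$ shows that $\Gamma$ is nonnegative on $\cU$.

We now modify $\Gamma$.
For $\mu\in\cU$, let $\gamma(\mu)\Let\min\{(\mu+y)\tr\Gamma(\mu+y):y\in\cU\cap\ker N\}$.
This is a nonnegative quadratic form on $\cU$, invariant under translation by $\cU\cap\ker N$.
Extend it to $\cU+\ker N$ by invariance under $\ker N$, and then to $\R^p$ by orthogonal projection.
Replace $\Gamma$ by the matrix of this extension, so that $\Gamma\succeq0$ and (a) holds.
Since $Ny=0$ implies $PEy=0$, the new $\phi(x,\mu)$ is the minimum of the old $\phi(x,\mu+y)$ over $y\in\cU\cap\ker N$, so (b) persists.
Inequality~\eqref{eq:support} persists because $\Gamma$ has not increased on $\cU$.

At a feasible point, \eqref{eq:lagr} equals the objective, whatever the multipliers are.
For $R\in\cC_K$, this gives
$\vD(K)=\langle N,R_0\rangle+\langle\Gamma,M(R)\rangle-\EE\,\phi(x_t,\hat w_t)$.
Claim (c) now follows from (b) and~\eqref{eq:support}.
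\end{proof}

\section{Properties of DR $\Htwo$-optimal solutions}\label{sec:landscape}

We now characterize the moment sets for which the landscape of~\eqref{eq:problem} is benign for all plants.
We then compare the DR problem with the standard one.

\subsection{Stationarity and optimality}

In Lemma~\ref{lem:dual}, $N$ is the adversary's reward for disturbance power, and $\Gamma$ is its additional reward for making that power predictable.
The following condition says that an optimal adversary uses no predictable power in a direction that earns the first reward but not the second.

\begin{Def}[Priced predictability]\label{def:price}
A moment set $\cA$ \emph{prices predictability} if, for all $N,\Gamma\succeq0$ with $\ker N\subseteq\ker\Gamma$, every maximizer $(\Sigma,M)$ of $\langle N,\Sigma\rangle+\langle\Gamma,M\rangle$ over $\cA$ satisfies
\begin{equation}\label{eq:price}
\range M\cap\ker\Gamma\subseteq\ker N .
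\end{equation}
\end{Def}

\begin{Thm}[Stationarity and optimality for $\vD$]\label{thm:main}
Under Assumption~\ref{as:amb}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\cA$ prices predictability.
\item For every plant, $K\opt\in\Ks$ solves~\eqref{eq:problem} if and only if $0\in\partial_{\mathrm C}\vD(K\opt)$.
\item For every plant, every local minimizer of $\vD$ on $\Ks$ solves~\eqref{eq:problem}.
\end{enumerate}
Moreover, if \textup{(i)} holds and $0\in\partial_{\mathrm C}\vD(K\opt)$, then there is $R\opt\in\cC_{K\opt}$ such that
\begin{equation}\label{eq:saddle}
v(K\opt,\Pw)\le v(K\opt,\Pw_{R\opt})\le v(\pi,\Pw_{R\opt})
\end{equation}
for all $\Pw\in\cD$ and all causal policies $\pi$, and
\begin{equation}\label{eq:growth}
\vD(K)-\vD(K\opt)\ge\EE_{R\opt}\big\|\big((G_K-G_{K\opt})w\big)_t\big\|^2,\qquad\forall K\in\Ks .
\end{equation}
In particular, $K\opt$ minimizes $\vD$ over all causal policies.
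\end{Thm}

\begin{proof}
A local minimizer of a locally Lipschitz function on an open set is Clarke stationary.
This gives (ii)$\Rightarrow$(iii) and the ``only if'' part of (ii).
The implication (iii)$\Rightarrow$(i) is Proposition~\ref{prop:spurious} below.
It remains to derive~\eqref{eq:saddle} and~\eqref{eq:growth} from (i) and stationarity.

Write $K=K\opt$.
By~\eqref{eq:clarke} and Lemma~\ref{lem:diff}, there is $R\in\cC_K$ with $\EE[r_tx_t\tr]=0$.
We show that, under $R$, the forecasts of all future outputs depend on the past only through $x_t$.

Take $P,N,\Gamma,\phi$ from Lemma~\ref{lem:dual}.
For $x\in\cX_K\cap\ker P$, we have
\[
0\le\phi(x,0)=-(A_Kx)\tr P(A_Kx)-\|C_Kx\|^2,
\]
so $PA_Kx=0$ and $C_Kx=0$.
Let $\Pi$ be the orthogonal projection onto $\range P$, and let $\bar x_t\Let\Pi x_t$.
Since $x_t-\bar x_t\in\cX_K\cap\ker P$, it follows that
\begin{equation}\label{eq:quotient}
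z_t=C_K\bar x_t,\qquad\Pi A_Kx_t=\Pi A_K\bar x_t,\qquad\phi(\bar x_t,\hat w_t)=\phi(x_t,\hat w_t)=0 .
\end{equation}

Decompose $\hat w_t=L\bar x_t+\chi_t$ by linear regression, so that $\EE[\chi_t\bar x_t\tr]=0$.
The covariances of the two terms add up to $M(R)$, so both terms take values in $\range M(R)\subseteq\cU$.
By~\eqref{eq:quotient} and orthogonality,
\[
0=\EE\,\phi(\bar x_t,L\bar x_t)+\EE[\chi_t\tr\Gamma\chi_t].
\]
Both summands are nonnegative, and therefore $\chi_t\in\range M(R)\cap\ker\Gamma$.
By (i) and Lemma~\ref{lem:dual}(a),(c), we conclude that $N\chi_t=0$, that is, $\Pi E\chi_t=0$.
Consequently,
\[
\bar x_{t+1}=\Pi(A_K+EL)\bar x_t+\Pi E(w_t-\hat w_t),
\]
and hence $\EE_tz_{t+k}=C_K[\Pi(A_K+EL)]^k\Pi x_t$ for all $k\ge0$.

By~\eqref{eq:signals}, the entries of $\EE_tr_t$ lie in the span of the entries of $x_t$, which is finite-dimensional and thus closed in $L^2$.
They are also orthogonal to this span, because $\EE[r_tx_t\tr]=0$.
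Hence $\EE_tr_t=0$, and~\eqref{eq:pyth} holds.
Since $v(K,R)=\vD(K)$ and $\Pw_R\in\cD$, we obtain~\eqref{eq:saddle} and~\eqref{eq:growth} with $R\opt=R$.
\end{proof}

If $M=0$ throughout $\cA$, then~\eqref{eq:price} is trivial and $R\opt$ is white.
Statement (ii) and inequality~\eqref{eq:growth} then reduce to~\cite[Thm.~3.6]{SK}.
The next result restricts where spurious points can lie when the condition fails.

\begin{Thm}[Excited inputs]\label{thm:excited}
Let Assumption~\ref{as:amb} hold with an arbitrary moment set.
If $K\opt\in\Ks$ is Clarke stationary and $\range B\subseteq\cX_{K\opt}$, then~\eqref{eq:saddle} and~\eqref{eq:growth} hold for some $R\opt\in\cC_{K\opt}$.
\end{Thm}

\begin{proof}
Write $K=K\opt$, and let $R\in\cC_K$ be arbitrary.
By Lemma~\ref{lem:dual}, $(x_t,\hat w_t)$ minimizes $\phi$ on $\cX_K\times\cU$.
Differentiating in a direction $(a,0)$ with $a\in\cX_K$ gives
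\[
a\tr Px_t=(C_Ka)\tr z_t+(A_Ka)\tr P\,\EE_tx_{t+1}.
\]
Since $\cX_K$ is $A_K$-invariant and $A_K$ is Schur, iteration yields $a\tr Px_t=a\tr\EE_t\lambda_t$.
Applying this at time $t+1$ to the columns of $B$, we find
\[
\tfrac12\nabla_Kv(K,R)=B\tr P(A_KY+EW)+D\tr C_KY,
\]
where $Y=\EE[x_tx_t\tr]$ and $W=\EE[w_tx_t\tr]$.
On $\cC_K$, the gradient thus depends only on $(Y,W)$.

Now choose $R\in\cC_K$ with zero gradient, and let $R\opt$ be the Markov realization of its feasible pair.
It has the same $(Y,W)$, so it lies in $\cC_K$ and has zero gradient.
Under $R\opt$, we have $\EE_tz_{t+k}=C_K(A_K+EL)^kx_t$.
The last paragraph of the preceding proof now applies.
\end{proof}

If $\cA$ contains a pair with $\Sigma\succ0$, the range condition holds whenever $(A_{K\opt},E)$ is controllable, and it holds at all gains if $\range B\subseteq\range E$.
The following example shows that it cannot be dropped.

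\begin{Ex}[A spurious $\Hinf$ local minimizer]\label{ex:hinf}
Let $p=1$ and $\cA=\{0\le M\le\Sigma\le1\}$, so that $\vD(K)=\|G_K\|_{\Hinf}^2$.
Consider the plant with state $x_t=(w_{t-1},u_{t-1},u_{t-2})$, $C=[\,1\ \ \frac85\ \ \frac{16}{25}\,]$, and $D=1$.
For $K=[\,k_1\ k_2\ k_3\,]$,
\[
G_K(\zeta)=\zeta\Big(1+k_1\frac{(1+\frac45\zeta)^2}{1-k_2\zeta-k_3\zeta^2}\Big).
\]
At $k_2=k_3=0$, the fraction has real part $\frac{81}{25}$ at $\zeta=1$ and $-\frac3{25}$ at $\zeta=e^{2\pi\mathrm i/3}$.
These signs persist for small $k_2,k_3$.
Hence $\vD(K)\ge1=\vD(0)$ near $K=0$, for either sign of $k_1$.
The gain $K=-C$ has closed-loop eigenvalues $0,-\frac45,-\frac45$ and cost zero.
\end{Ex}

\subsection{Spurious local minimizers}

We now show that the phenomenon in Example~\ref{ex:hinf} occurs for every moment set that violates Definition~\ref{def:price}.

\begin{Prop}[Necessity]\label{prop:spurious}
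If $\cA$ does not price predictability, then there is a plant with $D=I$ for which $K=0$ is a stabilizing local minimizer with $\vD(0)>0$, while $\vD(K')=0$ for some $K'\in\Ks$.
\end{Prop}

\begin{proof}
Let $N,\Gamma$, and the maximizer $(\Sigma,M)$ violate~\eqref{eq:price}.
Choose $y\in\range M\cap\ker\Gamma$ with $Ny\ne0$, and put $\sigma\Let\langle N,\Sigma\rangle+\langle\Gamma,M\rangle$.
By Lemma~\ref{lem:filter}, after rescaling $y$, there are a matrix $M_0\succeq0$ and stable filters $V$, $V^{-1}$, and $G$, with $V(0)=I$ and $G(0)=0$, such that:
\begin{enumerate}[label=(F\arabic*)]
\item $M_0+yy\tr\preceq M$ and $\Gamma M_0=\Gamma M$;
\item $V^{-1}$ maps white noise of covariance $\Xi\Let\Sigma-M_0$ to a process of covariance $\Sigma$;
\item $G^*G=N+\Gamma-V^*\Gamma V$ on $|\zeta|=1$, and $h\Let e_1\tr GV^{-1}y\not\equiv0$.
\end{enumerate}
In particular, $\Xi\succeq yy\tr$ and $\sigma\ge y\tr Ny>0$.
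Realize $g=Gw$ as
\[
\xi_{t+1}=A_0\xi_t+E_0w_t,\qquad g_t=C_0\xi_t\in\R^q,\qquad A_0\text{ Schur}.
\]
We first find a large family of worst-case disturbances for $G$.
We then design an input channel such that, against each small gain, some member of the family keeps the cost at least $\sigma$.

\smallskip\noindent\emph{Step 1: A family of worst-case disturbances.}
Let $R\in\cC$ and $\nu=Vw$.
Since $\nu_t-w_t$ is a function of $(w_s)_{s<t}$, we have $\EE[\nu_t\nu_t\tr]\succeq R_0-M(R)$.
By (F3),
\begin{equation}\label{eq:upper}
\EE\|g_t\|^2=\langle N+\Gamma,R_0\rangle-\langle\Gamma,\EE[\nu_t\nu_t\tr]\rangle
\le\langle N,R_0\rangle+\langle\Gamma,M(R)\rangle\le\sigma .
\end{equation}

Let $d=(d_k)_{k\ge1}$ be a finitely supported sequence in $\R^p$ with $\|d\|_1\Let\sum_k\|d_k\|\le\frac14$.
Define a stationary Gaussian process $\nu$ by
\[
\EE[\nu_t\nu_t\tr]=\Xi,\qquad\EE[\nu_{t+k}\nu_t\tr]=y\,d_k\tr\Xi^{1/2}\quad(k\ge1).
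\]
This is a valid autocovariance: $y=\Xi^{1/2}\bar y$ with $\|\bar y\|\le1$, so its Fourier series is at least $\frac12\Xi$.
Let $R^d$ be the autocovariance of $w=V^{-1}\nu$.
By (F2), $R^d_0=\Sigma+\ell(d)$ for a linear map $\ell$.
We claim that
\begin{equation}\label{eq:family}
\ell(d)=0\quad\Longrightarrow\quad R^d\in\cC\ \text{ and }\ \EE_{R^d}\|g_t\|^2=\sigma .
\end{equation}

The processes $w$ and $\nu$ have the same past and the same innovation.
If $a\perp y$, then $a\tr\nu_t$ is orthogonal to that past.
Hence $\EE_t\nu_t=y\psi_t$ for a scalar $\psi_t$.
For any finite sum $f=\sum_{k\ge1}f_k\tr\nu_{t-k}$, the spectral lower bound gives
\[
\EE[\psi_tf]=\sum_kd_k\tr\Xi^{1/2}f_k\le\|d\|_1\Big(\sum_kf_k\tr\Xi f_k\Big)^{1/2}\le\|d\|_1\,(2\,\EE f^2)^{1/2}.
\]
Such sums approximate $\psi_t$ in $L^2$, so $\alpha\Let\EE\psi_t^2\le\frac18$.
If $\ell(d)=0$, then
\[
M(R^d)=\Sigma-(\Xi-\alpha yy\tr)=M_0+\alpha yy\tr\preceq M,
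\]
and thus $R^d\in\cC$.
The equality in~\eqref{eq:upper} and (F1) give $\EE\|g_t\|^2=\langle N,\Sigma\rangle+\langle\Gamma,M_0\rangle=\sigma$.
This proves~\eqref{eq:family}.

\smallskip\noindent\emph{Step 2: Correlations at large lags.}
Write $g_t=\sum_{i\ge1}H_i\nu_{t-i}$ and $\xi_t=\sum_{j\ge1}Q_j\nu_{t-j}$, with exponentially decaying coefficients.
Let $\cY\Let\sum_j\range(Q_j\Xi^{1/2})$.
Then $\xi_t\in\cY$ under every $R^d$, and $\cY\ne\{0\}$ because $\sigma>0$.
We have
\[
\EE_{R^d}[g_{t+k}\xi_t\tr]=c_k^0+c_k(d),
\]
where $c_k^0\to0$ as $k\to\infty$, the map $c_k$ is linear, and $\|c_k(d)\|=O(\|d\|_1)$ uniformly in $k$.
We regard $\ell$ and $c_k$ as linear maps on all finitely supported sequences.

For finitely supported $\delta:\Z\to\R^p$ and large $s$, let $\delta[s]$ be the sequence $d_k=\delta_{k-s}$.
Then
\[
c_k(\delta[s])=\sum_{i,j\ge1}H_i\big(y\,\delta_{k-s+j-i}\tr\Xi^{1/2}+\Xi^{1/2}\delta_{i-j-k-s}\,y\tr\big)Q_j\tr .
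\]
By exponential decay, for fixed integers $a\ge0$ and $b\ge1$,
\begin{equation}\label{eq:limits}
\lim_{s\to\infty}c_{as}(\delta[bs])=\begin{cases}\mathcal J(\delta),&a=b,\\0,&a\ne b,\end{cases}
\qquad\mathcal J(\delta)\Let\sum_{i,j\ge1}H_iy\,\delta_{j-i}\tr\Xi^{1/2}Q_j\tr .
\end{equation}
The same computation at lag zero, with the coefficients of $V^{-1}$, gives $\ell(\delta[s])\to0$.

The map $\delta\mapsto\mathcal J(\delta)\tr e_1$ takes values in $\cY$ and is onto $\cY$.
Indeed, suppose that a vector $\beta$ is orthogonal to its range.
Then all Fourier coefficients of $\overline{h(\zeta)}\sum_j\zeta^j\,\Xi^{1/2}Q_j\tr\beta$ on the unit circle vanish.
The rational function $h$ has finitely many zeros, so $\Xi^{1/2}Q_j\tr\beta=0$ for all $j$, that is, $\beta\perp\cY$.

Let $\mathcal G$ be the space of matrices with $q$ rows, each of which lies in $\cY$.
By surjectivity and scaling, there are $\varrho>0$ and linear maps $\delta^1,\ldots,\delta^q$ from $\mathcal G$ to finitely supported sequences such that
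\begin{equation}\label{eq:inverse}
e_1\tr\mathcal J(\delta^i(\Delta))=\varrho\,e_i\tr\Delta,\qquad\sum_{i=1}^q\|\delta^i(\Delta)\|_1\le\tfrac18\|\Delta\|,\qquad\forall\Delta\in\mathcal G .
\end{equation}

\smallskip\noindent\emph{Step 3: The input channel.}
Fix an integer $\kappa$ with $\kappa\varrho\ge\|c_0^0\|+2$.
Let $b_1=1$ and $b_i=2\kappa+i$ for $2\le i\le q$.
Let $\Phi(\zeta)=\sum_a\Phi_a\zeta^a$ be the $q\times q$ identity matrix with its first row replaced by
\[
\big[\,(1+\zeta/2)^{2\kappa}\quad\kappa\zeta^{b_2}\quad\cdots\quad\kappa\zeta^{b_q}\,\big].
\]
Then $\Phi_0=I$, $\Phi_{b_i}=\kappa e_1e_i\tr$ for all $i$, and $\det\Phi(\zeta)=(1+\zeta/2)^{2\kappa}$.

Fix a linear right inverse $\ell^+$ of $\ell$ on its finite-dimensional range.
For $\Delta\in\mathcal G$ and large $s$, put
\[
\tilde d(\Delta)\Let\sum_{i=1}^q\delta^i(\Delta)[b_is],\qquad d(\Delta)\Let\tilde d(\Delta)-\ell^+\ell(\tilde d(\Delta)).
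\]
Then $\ell(d(\Delta))=0$, and $\|d(\Delta)-\tilde d(\Delta)\|_1\to0$ as $s\to\infty$.
By~\eqref{eq:limits} and~\eqref{eq:inverse},
\[
\sum_a\Phi_a\tr\big(c^0_{as}+c_{as}(d(\Delta))\big)\ \longrightarrow\
c_0^0+\kappa\sum_{i=1}^qe_ie_1\tr\mathcal J(\delta^i(\Delta))=c_0^0+\kappa\varrho\Delta .
\]
These maps are affine on a finite-dimensional space, so the convergence is uniform on $\|\Delta\|=1$.
Take the inner product with $\Delta$.
We can then fix $s$ such that, for every $\Delta\in\mathcal G$ with $\|\Delta\|=1$,
\begin{equation}\label{eq:ascent}
\|d(\Delta)\|_1\le\tfrac14\qquad\text{and}\qquad
\EE_{R^{d(\Delta)}}\Big[g_t\tr\sum_a\Phi_a\Delta\,\xi_{t-as}\Big]\ge1 .
\end{equation}

\smallskip\noindent\emph{Step 4: The plant.}
Take the state $(\xi_t,u_{t-1},\ldots,u_{t-s\deg\Phi})$, with $u_t\in\R^q$, and the output
\[
z_t=C_0\xi_t+\sum_a\Phi_au_{t-as}.
\]
Here $D=\Phi_0=I$.
The zero gain is stabilizing, and $\vD(0)=\sigma$ by~\eqref{eq:upper} and~\eqref{eq:family}.

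Let $K=[\,K_1\ K_2\,]$ be small, with $K_1$ acting on $\xi_t$ and $K_2$ on the stored inputs.
In closed loop, $u=U(\zeta)K_1\xi$ for a stable filter $U$ with $\|U-I\|_{\Hinf}=O(\|K_2\|)$.
Let $\Pi_{\cY}$ be the orthogonal projection onto $\cY$, and write $K_1\Pi_{\cY}=\tau\Delta$ with $\tau\ge0$, $\Delta\in\mathcal G$, and $\|\Delta\|=1$.
Under $R^{d(\Delta)}$, we have $z=g+\tau\,\Phi(\zeta^s)U(\zeta)\Delta\xi$.
Expand the square, drop the term in $\tau^2$, and use~\eqref{eq:family} and~\eqref{eq:ascent} to get
\[
\vD(K)\ge v(K,R^{d(\Delta)})\ge\sigma+2\tau\big(1-O(\|K_2\|)\big).
\]
The implied constant does not depend on $\Delta$, because $\EE\|\xi_t\|^2$ is bounded on $\cC$.
Hence $K=0$ is a local minimizer.

Finally, let $K'$ be the gain $u_t=-C_0\xi_t-\sum_{a\ge1}\Phi_au_{t-as}$, which gives $z\equiv0$.
Its closed-loop matrix is block triangular, with diagonal blocks $A_0$ and a block companion matrix.
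The nonzero eigenvalues of the latter are the reciprocals of the zeros of $\det\Phi(\zeta^s)$, so they have modulus $2^{-1/s}$.
Thus $K'\in\Ks$ and $\vD(K')=0$.
\end{proof}

\subsection{Loss of robustness of standard $\Htwo$ synthesis}

The next result shows that the inherent robustness found in~\cite{SK} is confined to the case $M=0$.
Outside that case, Theorem~\ref{thm:main} concerns a problem that nominal design does not solve.

\begin{Prop}[Standard versus DR optimality]\label{prop:nominal}
Standard $\Htwo$-optimal gains solve~\eqref{eq:problem} for every plant if and only if $M=0$ for all $(\Sigma,M)\in\cA$.
Otherwise, for each $c>0$, some plant has a standard $\Htwo$-optimal gain $K_0$ with $\vD(K_0)>c\,\inf_{\Ks}\vD$.
\end{Prop}

\begin{proof}
If $M=0$ on $\cA$, then $\vD$ is the cost of~\cite{SK}, and the claim is~\cite[Thm.~3.7]{SK}.
Otherwise, take $(\Sigma,M)\in\cA$ and $y$ with $y\tr My=1$.
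Consider the plant whose state stores the last $k+1$ values of $y\tr w$ and the last $k$ values of a scalar input, with
\[
z_t=\sum_{j=1}^k\frac1j\,y\tr w_{t-k-1+j}+u_{t-k}.
\]
Feedback affects the impulse response only at lags greater than $k$, so $K_0=0$ is standard $\Htwo$-optimal.
Let $w_t$ be the sum of a time-independent $\mathcal N(0,M)$ vector and independent white noise of covariance $\Sigma-M$.
This process belongs to $\cC$, and it gives $\vD(0)\ge(\sum_{j\le k}1/j)^2$.

The gain $u_t=-\sum_{j=1}^ky\tr w_{t-1-j}/j$ is stabilizing.
Its transfer function is $\zeta^{k+1}\sum_{j=1}^k\frac{\zeta^{-j}-\zeta^j}{j}\,y\tr$, which is Fej\'er's classical polynomial times $y\tr$.
The sums $\sum_{j\le k}\sin(j\omega)/j$ are bounded uniformly in $k$ and $\omega$~\cite[Ch.~II]{Zygmund}.
The DR cost of this gain therefore stays bounded as $k\to\infty$, while $\vD(0)\to\infty$.
\end{proof}

\section{Specific ambiguity sets}\label{sec:specific}

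The four ambiguity sets in~\cite{SK} all give benign landscapes under zero-mean i.i.d.\ noise.
Once dependence is allowed, they fall on different sides of Theorem~\ref{thm:main}.

\subsection{KL and W2 ambiguity sets}

Let $\mathsf N=\mathcal N(0,\Sigma_0)$ and $\epsilon>0$.
Denote by $\Pw_t$ the conditional distribution of $w_t$ given $w_0,\ldots,w_{t-1}$, and define
\begin{align*}
\cD^{\mathrm{KL}}&\Let\{\Pw\in\cP:\ \EE[\mathrm{KL}(\Pw_t\,\|\,\mathsf N)]\le\epsilon\ \text{ for all }t\},&&\Sigma_0\succ0,\\
\cD^{\mathrm W}&\Let\{\Pw\in\cP:\ \EE[\mathrm W_2(\Pw_t,\mathsf N)^2]\le\epsilon^2\ \text{ for all }t\},&&\Sigma_0\succeq0 .
\end{align*}
Their zero-mean i.i.d.\ members form the KL and W2 balls of~\cite{SK}.

\begin{Prop}[KL and W2 geometry]\label{prop:div}
Both sets satisfy Assumption~\ref{as:amb}.
The equivalent statements of Theorem~\ref{thm:main} hold for $\cD^{\mathrm{KL}}$.
They hold for $\cD^{\mathrm W}$ if and only if $\Sigma_0\succ0$.
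The same is true if the stage-wise bounds are replaced by bounds on the upper limits of the time averages.
\end{Prop}

\begin{proof}
On $\{0\preceq M\preceq\Sigma\}$, define
\begin{align*}
f^{\mathrm{KL}}(\Sigma,M)&\Let\tfrac12\big[\langle\Sigma_0^{-1},\Sigma\rangle-p-\log\det\big(\Sigma_0^{-1}(\Sigma-M)\big)\big]-\epsilon,\\
f^{\mathrm W}(\Sigma,M)&\Let\Trc(\Sigma+\Sigma_0)-2\Trc\big[\big(\Sigma_0^{1/2}(\Sigma-M)\Sigma_0^{1/2}\big)^{1/2}\big]-\epsilon^2 .
\end{align*}
Let $f$ be either function.
It is convex, lower semicontinuous, coercive, and nondecreasing in $M$, and it is negative at $(\Sigma_0,0)$.
Hence $\cA=\{f\le0\}$ is a moment set.

For a distribution with mean $\mu$ and second moment $\Sigma$, the quantity $\mathrm{KL}-\epsilon$, respectively $\mathrm W_2^2-\epsilon^2$, is at least $f(\Sigma,\mu\mu\tr)$, with equality for Gaussians.
This is the Gaussian maximum-entropy property in the first case and Gelbrich's bound~\cite{Gelbrich} in the second.
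Apply it to $\Pw_t$.
Jensen's inequality and lower semicontinuity then give Assumption~\ref{as:amb}(a), for stage-wise and for averaged bounds.
Under $\Pw_R$ with $R\in\cC$, we have $\Pw_t=\mathcal N(\mu_t,R_0-M_t)$.
The expectation of the quantity above is then $f(R_0,M_t)\le f(R_0,M(R))\le0$, which gives (b).

Let $\Sigma_0\succ0$, and suppose that a maximizer $(\Sigma,M)$ and a vector $y$ violate~\eqref{eq:price}.
For small $s>0$, we have $M-syy\tr\succeq0$ and $f(\Sigma,M-syy\tr)<f(\Sigma,M)\le0$, by strict monotonicity of $\log\det$ and of the trace of the square root.
By continuity, $(\Sigma+s'yy\tr,M-syy\tr)\in\cA$ for some $s'>0$.
Since $\Gamma y=0$, this pair increases the objective by $s'y\tr Ny>0$, a contradiction.

Finally, consider $f^{\mathrm W}$ with a unit vector $y\in\ker\Sigma_0$.
Put $\Pi=I-yy\tr$ and $\Omega=\Pi(\Sigma-M)\Pi$.
Then $\Sigma_0^{1/2}(\Sigma-M)\Sigma_0^{1/2}=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$, and
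\[
2\Trc\big[(\Sigma_0^{1/2}\Omega\Sigma_0^{1/2})^{1/2}\big]\le\Trc(\Sigma_0+\Omega)\le\Trc(\Sigma_0+\Sigma)-y\tr\Sigma y .
\]
Thus $y\tr\Sigma y\le\epsilon^2$ on $\cA$.
The pair $(\Sigma_0+\epsilon^2yy\tr,\epsilon^2yy\tr)\in\cA$ attains this bound and violates~\eqref{eq:price} for $N=yy\tr$ and $\Gamma=0$.
\end{proof}

\subsection{Frobenius, spectral, and other moment-based sets}

Let $\cS\ne\{0\}$ be a nonempty compact convex set of positive semidefinite matrices.
Examples are the Frobenius set $\{\Sigma\succeq0:\|\Sigma-\Sigma_0\|\le\epsilon\}$ and the spectral set $\{0\preceq\Sigma\preceq\Sigma_0\}$.
For $\eta\in[0,\infty]$, define
\[
\cD^{\cS,\eta}\Let\{\Pw\in\cP:\ \Sigma_t\in\cS\ \text{ and }\ \EE\|\mu_t\|^2\le\eta\ \text{ for all }t\}.
\]

\begin{Prop}[Moment-based geometry]\label{prop:moment}
The set $\cD^{\cS,\eta}$ satisfies Assumption~\ref{as:amb}.
The equivalent statements of Theorem~\ref{thm:main} hold for it if and only if $\eta=0$.
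\end{Prop}

\begin{proof}
The set has the form~\eqref{eq:canonical} with $\cA=\{(\Sigma,M):\Sigma\in\cS,\ 0\preceq M\preceq\Sigma,\ \Trc M\le\eta\}$.
For $\eta=0$, condition~\eqref{eq:price} is trivial.
For $\eta>0$, let $\Sigma$ maximize the trace on $\cS$, and take $M=s\Sigma$ with $s>0$ small.
This pair violates~\eqref{eq:price} for $N=I$ and $\Gamma=0$.
\end{proof}

In a KL or W2 ball around a nondegenerate Gaussian, predictability uses up part of a budget that could otherwise buy power.
In $\cD^{\cS,\eta}$ the two budgets are separate, and any $\eta>0$ creates spurious local minimizers for some plant.
Theorem~\ref{thm:excited} still applies to these sets.
For $\cS=\{\Sigma\succeq0:\Trc\Sigma\le1\}$ and $\eta=\infty$, we have $\vD(K)=\|G_K\|^2_{\Hinf}$.
That theorem then extends the stationarity result of~\cite{GuoHu} to arbitrary $C$ and $D$, and to every gain for which the reachable subspace of $(A_K,E)$ contains $\range B$.

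\section{Final Remarks}\label{sec:final}

For the ambiguity sets considered here, the equivalence of stationarity and global optimality for all plants survives temporal dependence exactly when predictability is priced.
Three limitations should be noted.

\textbf{Other ambiguity sets.}
The characterization is complete within Assumption~\ref{as:amb}.
It does not cover almost-sure bounds on nonzero conditional means, constraints on individual lags, or the trajectory-level Wasserstein balls of~\cite{Hajar,Nylof}.

\textbf{Size of the counterexamples.}
We give no bound on the state dimension in Proposition~\ref{prop:spurious}.
The local minimizers constructed there are not strict, since the cost is constant near zero on $\{K_1=0\}$.

\textbf{Attainment and algorithms.}
Our results certify a stationary gain once it is found.
For degenerate plants the infimum need not be attained, and we make no claim about the convergence of descent methods.

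\appendix

\section{Auxiliary results}\label{app:filter}

The following lemma supplies the filters used in Proposition~\ref{prop:spurious}.
The filter $V$ is a narrow notch at frequency zero.
Its inverse generates the part of $M$ that $\Gamma$ rewards, while $V^*\Gamma V$ exceeds $\Gamma$ by an arbitrarily small amount.

\begin{Lem}[Notch filter]\label{lem:filter}
Let $N,\Gamma\succeq0$ with $\ker N\subseteq\ker\Gamma$, let $0\preceq M\preceq\Sigma$, and let $y\in\range M\cap\ker\Gamma$ with $Ny\ne0$.
After multiplying $y$ by a positive scalar, there are $M_0\succeq0$ and stable filters $V,V^{-1},G$ with $V(0)=I$ and $G(0)=0$ that satisfy \textup{(F1)--(F3)}.
\end{Lem}

\begin{proof}
Diagonalize $\Gamma^{1/2}M\Gamma^{1/2}$ by an orthogonal matrix $U$, and split the rows of $U\tr\Gamma^{1/2}$ into $\Gamma_1$ and $\Gamma_2$ according to positive and zero eigenvalues.
Then
\[
\Gamma=\Gamma_1\tr\Gamma_1+\Gamma_2\tr\Gamma_2,\qquad Y_1\Let\Gamma_1M\Gamma_1\tr\succ0,\qquad\Gamma_2M=0 .
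\]
Put $L\Let M\Gamma_1\tr Y_1^{-1}$ and $M_0\Let LY_1L\tr$, with $M_0=0$ if $\Gamma_1$ is empty.
We have $\Gamma_1L=I$, $\Gamma_2L=0$, and $\Gamma M_0=\Gamma M$.
The matrix $M-M_0=(I-L\Gamma_1)M$ is a Schur complement of a positive semidefinite matrix, so it is positive semidefinite.
Its range contains $y$, because $y\in\range M$ and $\Gamma_1y=0$.
Rescaling $y$ gives (F1).

If $\Gamma_1$ is empty, take $V=I$ and go to the last paragraph.
Otherwise, let $\Theta$ be the skew-symmetric tridiagonal matrix of the size of $Y_1$ with superdiagonal entries one.
Every eigenvector of $\Theta$ has a nonzero first entry, so its eigenvalues are simple.
For small $\varepsilon>0$, define
\begin{gather*}
J\Let\varepsilon\Gamma_1+\varepsilon^2Y_1^{1/2}e_1y\tr N,\qquad
S\Let\big(I-Y_1^{-1/2}J\Xi J\tr Y_1^{-1/2}\big)^{1/2},\\
F\Let Y_1^{1/2}S\,e^{\varepsilon^2\Theta}\,Y_1^{-1/2}.
\end{gather*}
Then $F=I+O(\varepsilon^2)$ and
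\begin{equation}\label{eq:notch}
FY_1F\tr+J\Xi J\tr=Y_1,\qquad F-JL=(1-\varepsilon)I+O(\varepsilon^2).
\end{equation}
In particular, $F-JL$ is Schur.

We claim that $F$ is Schur as well.
It is similar to the contraction $Se^{\varepsilon^2\Theta}$.
Suppose that $Se^{\varepsilon^2\Theta}a=\theta a$ with $|\theta|=1$ and $a\ne0$.
Since $0\preceq S\preceq I$ and $S$ preserves the norm of $e^{\varepsilon^2\Theta}a$, it fixes this vector.
Hence $e^{\varepsilon^2\Theta}a=\theta a$ and $Sa=a$.
For small $\varepsilon$, the first relation makes $a$ an eigenvector of $\Theta$, so $e_1\tr a\ne0$.
On the other hand, $\Xi\succeq yy\tr$ gives $I-S^2\succeq\varepsilon^4(y\tr Ny)^2e_1e_1\tr$.
The second relation therefore forces $e_1\tr a=0$, a contradiction.

It follows that the mutually inverse filters
\[
V(\zeta)\Let I-L(\zeta^{-1}I-F+JL)^{-1}J,\qquad V^{-1}(\zeta)=I+L(\zeta^{-1}I-F)^{-1}J
\]
are stable and equal $I$ at $\zeta=0$.
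By~\eqref{eq:notch}, $V^{-1}$ maps white noise of covariance $\Xi$ to a process of covariance $\Xi+LY_1L\tr=\Sigma$.
This is (F2).

On the unit circle, $|\zeta^{-1}-1+\varepsilon|^2=\varepsilon^2+(1-\varepsilon)|\zeta-1|^2$.
Together with~\eqref{eq:notch}, this gives, uniformly in $\zeta$,
\[
\Gamma_1V(\zeta)=\frac{\zeta^{-1}-1}{\zeta^{-1}-1+\varepsilon}\,\Gamma_1+O(\varepsilon),\qquad
\Big|\frac{\zeta^{-1}-1}{\zeta^{-1}-1+\varepsilon}\Big|^2\le\frac1{1-\varepsilon}.
\]
Also $\Gamma_2V=\Gamma_2$.
Therefore $V^*\Gamma V\preceq\Gamma+O(\varepsilon)I$.
Moreover, $J$ vanishes on $\ker N$, so $V$ acts there as the identity.

For small $\varepsilon$, or for $V=I$, the function $\Psi\Let N+\Gamma-V^*\Gamma V$ thus annihilates $\ker N$ and is positive definite on $\range N$ at every point of the unit circle.
By the spectral factorization theorem, a real rational matrix function that is bounded and positive definite on the circle equals $G_0^*G_0$ there for some stable filter $G_0$~\cite[Ch.~9]{AM}.
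Apply this to the restriction of $\Psi$ to $\range N$, extend the factor by zero on $\ker N$, and multiply it by $\zeta$.
The resulting filter $G$ satisfies $G(0)=0$ and $G^*G=\Psi$, and on the circle its kernel is that of $N$.
The function $NV^{-1}y$ equals $Ny\ne0$ at $\zeta=0$, so it does not vanish identically on the circle.
Hence $GV^{-1}y\not\equiv0$, and a permutation of the rows of $G$ gives (F3).
\end{proof}

\end{document}
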